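# COMAL Can Relapse after $\exp(n^{\Omega(1)})$ Iterations Next to a Uniform Nash Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

COMAL aligns a policy with general preferences by solving a sequence of KL-regularized games, each centered at the previous solution. Its last iterate converges when a Nash policy of full support exists, and slow convergence of such methods is usually traced to responses of tiny probability. We show that no polynomial rate holds even when all probabilities stay almost equal. For every fixed regularization strength and every large $n$, we construct a game on $n$ responses with a uniform Nash policy, and an initial policy, such that all COMAL iterates stay within a factor $1\pm o(1)$ of uniform. Their exploitability is below $\exp(-n^{c})$ for $\exp(n^{c})$ iterations and later rises to at least $1/n$, where $c>0$ is an absolute constant.

The lower bound extends to Mirror-Prox and optimistic mirror descent. It also extends to every smooth separable regularizer of positive curvature that is not quadratic, with a Nash policy within a constant factor of uniform. Quadratic regularizers have the rate $\mathrm{poly}(n)/\sqrt T$. Every other regularizer in this class can therefore be exponentially slower, with exploitability $1/\mathrm{polylog}(T)$ at time $T$ on only $\mathrm{polylog}(T)$ responses. The results are worst-case statements about exact updates.

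## 1 Introduction

Preferences pooled from many people can be cyclic, in which case no reward function describes them. Munos et al. (2024) and Swamy et al. (2024) therefore treat alignment as a symmetric zero-sum game. A Nash policy of this game wins at least half of its comparisons with any opponent.

Liu et al. (2024) proposed COMAL to find such a policy without averaging checkpoints. It solves a KL-regularized game, makes the solution the new reference policy, and repeats. They prove that the iterates converge if some Nash policy has full support. They leave open the rate of convergence when the regularization does not vanish.

They expect that no rate holds for all games, because of a lower bound of Cai et al. (2024) for Optimistic Multiplicative Weights Update (OMWU). In that example an equilibrium probability of order $\delta$ causes a delay of order $1/\delta$. This leaves room for a guarantee that depends polynomially on the smallest probability. It also says nothing about runs with bounded log-density ratios, an assumption used in the alignment literature (Zhang et al., 2025).

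Near the uniform policy, the KL divergence is almost a squared Euclidean distance, and Euclidean methods converge at the rate $\mathrm{poly}(n)/\sqrt T$ in every game. This suggests the following question.

**Question:** If the Nash policy is uniform and every iterate stays close to it, does COMAL have a polynomial last-iterate rate?

**Our Contributions:** The answer is no, by an exponential margin.

- **Late relapse.** COMAL can be exponentially accurate for $\exp(n^{\Omega(1)})$ iterations and then become $1/n$-exploitable, without leaving a $1\pm o(1)$ neighborhood of a uniform Nash policy. The game and the initial policy are chosen adversarially.
- **Generality.** Theorem 1 covers Mirror-Prox and optimistic mirror descent, including OMWU. It allows any bounded step-size schedule fixed in advance, with time measured by the sum of the steps.
- **Polynomial versus exponential time.** Among smooth separable regularizers of positive curvature, quadratic ones reach and keep accuracy $1/n$ in polynomial time. Every other one needs $\exp(n^{\Omega(1)})$ iterations in the worst case (Corollary 1).

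The cause is the cubic term of the regularizer. We use it to convert a slow, almost unexploitable oscillation around the Nash policy into one that is twice as fast, and we repeat this conversion with almost no loss.

## 2 Background

We consider one instruction and $n$ responses. A policy is a distribution on $\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm.

**Definition 1 (Alignment Game).** A preference model $\mathbb P$ defines the skew-symmetric matrix $A_{yy'}=\mathbb P(y\succ y')-\frac12$. Every skew-symmetric matrix with entries in $[-\frac12,\frac12]$ arises this way. The *exploitability* of a policy is
$$\mathrm{Gap}(\pi)=\max_{\pi'}\mathbb P(\pi'\succ\pi)-\tfrac12=\max_y\,(A\pi)_y .$$
A *Nash policy* is a policy with $\mathrm{Gap}(\pi)=0$.

**Definition 2 (Prox Operator).** Let $\varphi\in C^\infty(0,\infty)$ satisfy $\varphi''>0$, and extend it to $0$ by its limit. Put $R(\pi)=\frac1n\sum_y\varphi(n\pi(y))$, and let $D_R$ be the Bregman divergence of $R$. Then
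$$\mathrm{Prox}(\pi,g)=\arg\max_{\pi'}\ \langle g,\pi'\rangle-D_R(\pi'\Vert\pi).$$

The choice $\varphi(x)=x\log x$ gives the KL divergence.

### 2.1 Three Prox-Based Algorithms

Each algorithm starts from a policy $\pi^0$ and updates
$$\pi^{t+1}=\mathrm{Prox}(\pi^t,\eta_tA\pi^{t+1/2}).$$
They differ in the opponent $\pi^{t+1/2}$.

| Algorithm | Opponent $\pi^{t+1/2}$ |
|---|---|
| COMAL | $\pi^{t+1}$ |
| Mirror-Prox (Nemirovski, 2004) | $\mathrm{Prox}(\pi^t,\eta_tA\pi^t)$ |
| Optimistic mirror descent (Rakhlin and Sridharan, 2013) | $\mathrm{Prox}(\pi^t,\eta_tA\pi^{t-1/2})$, with $\pi^{-1/2}=\pi^0$ |

For COMAL, $\pi^{t+1}$ is the unique equilibrium of the game regularized toward $\pi^t$ with strength $\tau_t=1/\eta_t$. Non-vanishing regularization means that the step sizes are bounded. After rescaling $\varphi$, we may assume $\eta_t\in(0,1]$. We write $S_t=\eta_0+\dots+\eta_{t-1}$.

## 3 Late Relapse of Convergent Alignment Algorithms

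### 3.1 The Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varphi$ be as in Definition 2, with $\varphi'''(x_0)\ne0$ for some $x_0>0$. Fix one of the three algorithms and step sizes $\eta_t\in(0,1]$. Let $T$ be such that $S=S_T$ exceeds a constant depending only on $\varphi$ and $x_0$.*

*For every $n\ge(\log S)^C$, there are a game on $n$ responses, a Nash policy $\pi^\star$ and an initial policy $\pi^0$ such that:*

1. *$n\pi^\star(y)\in\{x_0\}\cup[\frac12,2]$ for all $y$, and $\pi^\star$ is uniform if $x_0=1$;*
2. *$|\pi^t(y)/\pi^\star(y)-1|\le1/\log S$ for all $y$ and all $t\ge0$;*
3. *$\mathrm{Gap}(\pi^t)\le(\log S)^C/S$ whenever $S_t\le S/2$;*
4. *$\mathrm{Gap}(\pi^T)$ and $\mathrm{Gap}(\pi^{T-1/2})$ are at least $(\log S)^{-C}$.*

One can take $x_0=1$ for KL, the log barrier and the non-quadratic Tsallis entropies. The same is true for $\varphi(x)=x^2+e^{-x}$, whose Hessian has condition number at most $3/2$ on the whole simplex. The proof is in Appendices B and C.

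**Corollary 1.** *Run COMAL with a constant step size $\eta\in(0,1]$ and with $\varphi$ as in Definition 2.*

*(a) If $\varphi$ is quadratic, then $\mathrm{Gap}(\pi^T)\le 2n\varphi''/(\eta\sqrt T)$ in every game.*

*(b) Otherwise, for every large $n$ there are a game on $n$ responses with a full-support Nash policy, an initial policy, and $T\ge2\exp(n^c)$ such that*
$$\max_{t\le T/2}\mathrm{Gap}(\pi^t)\le\exp(-n^c),\qquad \mathrm{Gap}(\pi^T)\ge1/n .$$
*Here $c>0$ is absolute. In particular, no bound $\mathrm{poly}(n)\,T^{-\alpha}$ with $\alpha>0$ holds.*

*Proof.* Part (a) is classical (Brézis and Lions, 1978). The update is a Euclidean resolvent, so it is firmly nonexpansive. The numbers $|\pi^{t+1}-\pi^t|^2$ are therefore non-increasing and have sum at most $2$. The optimality condition gives $\eta\,\mathrm{Gap}(\pi^T)\le\sqrt2\,n\varphi''|\pi^T-\pi^{T-1}|$, and (a) follows.

For (b), apply Theorem 1 with the largest $T$ satisfying $(\log \eta T)^C\le n$, and take $c=1/(2C)$. ∎

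**Remark 1 (Uniqueness does not help).** For odd $n$, the Nash policy in Theorem 1 can be made unique, with item 2 restricted to $t\le T$. Choose a skew-symmetric $A'$ whose kernel is spanned by $\pi^\star$. For all small $\iota>0$, the matrix $A+\iota A'$ has that same kernel. Its payoff vector at any Nash policy is nonpositive and has $\pi^\star$-average zero, so it vanishes, and that policy is $\pi^\star$. The first $T$ iterates depend continuously on $\iota$, and all the bounds in our proof have slack.

**Relation to Previous Work.** Known linear rates for OMWU depend on a condition number of the payoff matrix (Wei et al., 2021; Chen et al., 2025; Lazarsfeld et al., 2026). Poor conditioning slows the approach to the equilibrium, but does not by itself make a policy exploitable. A direction of slow motion is one in which the responses are almost tied, and Corollary 1(a) accordingly needs no condition number. Theorem 1 shows that a non-quadratic regularizer can move the error from such a direction into one that is exponentially more exploitable.

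### 3.2 How the Hard Game Works

**Frequency doubling.** Near a full-support Nash policy, the dynamics is approximately a collection of independent rotations. A rotation contributes its amplitude times its frequency to the exploitability. The cubic term of the regularizer can couple a rotation of amplitude $\alpha$ to one of twice the frequency and amplitude $\beta$, through the equations
$$\alpha'=-\alpha\beta,\qquad\beta'=\alpha^2 .$$
The solution $(\operatorname{sech},\tanh)$ moves almost all the amplitude to the faster rotation. A sequence of $k$ such transfers multiplies the exploitability by about $2^k$.

**A clock.** Each transfer must wait for the previous one to finish, although the game is fixed. We replace each rotation by a *block* of rotations with equally spaced frequencies, which we call *lines*. If the lines have equal amplitudes, a fixed linear combination of neighboring lines is a Fourier series in time. Its coefficients can be chosen so that it nearly vanishes outside a prescribed interval. We build each coupling from such combinations and call it a *gate*.

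**Error correction.** A transfer can amplify errors by a factor $\mathrm{poly}(k)$, which we cannot afford $k$ times. We give every line two complex coordinates, and let the next gate read it in a direction where its amplitude is exactly the intended one. The remainder stays behind. Brouwer's theorem chooses all these directions consistently.

## 4 Conclusion

COMAL's divergence from a Nash policy never increases, yet its exploitability can grow by an exponential factor after an exponentially long quiet period. A uniform equilibrium and nearly constant density ratios do not prevent this. A polynomial last-iterate guarantee with non-vanishing KL regularization must therefore use further information about the payoffs or change the algorithm.

## A Related Work

**Last-Iterate Rates.** COMAL is an instance of the conceptual prox method (Nemirovski, 2004). For the Euclidean versions of Mirror-Prox and optimistic mirror descent with small constant steps, Cai et al. (2022) prove $O(1/\sqrt T)$ last-iterate rates. For smooth regularizers, Anagnostides et al. (2022) obtain polynomial rates for the *best* iterate of optimistic mirror descent. Theorem 1 shows that these do not extend to the last iterate.

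**Lower Bounds.** The closest earlier result is that of Cai et al. (2024). They obtain a constant gap at arbitrarily late times in $2\times2$ games whose equilibria approach the boundary, and attribute it to a lack of forgetfulness. Lazarsfeld et al. (2026) explain slow convergence of OMWU through weak dissipation near the boundary. The preprint arXiv:2612.26146 separates even the best iterate of OMWU from the Euclidean rates. Our gap is smaller than a constant, but our construction never approaches the boundary, and uses the regularizer only near the equilibrium.

**Energy Cascades.** The Hamiltonian view of learning in zero-sum games is well established (e.g., Bailey and Piliouras, 2019). Our two-mode equation is second-harmonic generation from nonlinear optics (Armstrong et al., 1962). Engineered transfers of energy to high frequencies appear in Colliander et al. (2010). The principle of delaying each transfer until the previous one ends comes from Tao (2016). Trading periodic time dependence for a ladder of frequencies is the idea behind Floquet theory in the form given by Shirley (1965).

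Dagan et al. (2026) use frequency-doubling oscillators for regret lower bounds in three-player general-sum games, where the dynamics can cycle forever. In our zero-sum setting the total energy cannot grow, so the transfers must be almost lossless.

## B Construction of the Game

### B.1 Parameters

For an integer $k$, put
$$\varepsilon=k^{-C_0},\quad L=\varepsilon^{-2},\quad M=\varepsilon^{-5},\quad N=(4k+4)M,\quad\Omega=N^{C_1},\quad\Gamma=\log k .$$
The absolute integer $C_0\ge2$ is fixed in Lemma 4. Exponents written $O(1)$ are absolute and independent of $C_0$ and $C_1$. We choose the absolute integer $C_1$ so that each quantity $N^{O(1)}/\Omega$ below is at most $1/N$. Other implied constants may depend on $\varphi$ and $x_0$, and $k$ is always assumed large.

Let $k$ be the largest integer with $2^{k+1}\Omega^3\le S$, and put $h=(1-2^{-k})/S$. Then $k\sim\log_2S$ and
$$\tfrac1{16}\Omega^{-3}\le2^kh\le\tfrac12\Omega^{-3}.\tag{1}$$

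A *state* $z$ consists of vectors $z_{b,\ell}\in\mathbb C^2$, indexed by blocks $b=0,\dots,k$ and lines $\ell=1,\dots,N$. We regard the states as a real Euclidean space. Let $Z_b(z)$ be the largest $|z_{b',\ell}|$ over all $\ell$ and all $b'$ with $|b'-b|\le1$. Define a skew-symmetric operator $B$ by
$$(Bz)_{b,\ell}=ih\,\xi_{b,\ell}\,z_{b,\ell},\qquad\xi_{b,\ell}=2^b(\Omega+\ell).$$
By (1), $\Vert B\Vert\le\Omega^{-2}$.

### B.2 The Gates

Fix smooth, nonnegative, $2\pi$-periodic functions $\chi$ and $\psi$. Modulo $2\pi$, let their supports be compact subsets of $(-1,-\frac12)$ and $(-2,-1)$, respectively. Normalize them so that
$$\int_{-1}^{-1/2}\chi(x)^2\psi(2x)\,dx=1 .$$
Their Fourier coefficients $\hat\chi_d,\hat\psi_d$ are absolutely summable, and the tails over $|d|>L$ are $O(1/L)$. All sums over $d$ below run over $|d|\le L$.

For $0\le b\le k$, define
$$I_b=\{\ell:\min(\ell,N-\ell)\ge2bM\},$$
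$$\theta_b(\ell)=\min\Big\{1,\max\Big\{0,\frac{\min(\ell,N-\ell)}M-2b-1\Big\}\Big\}.$$
The taper $\theta_b$ is $1/M$-Lipschitz and, for $b<k$, equals $1$ on $I_{b+1}$. Every line within distance $L$ of its support belongs to $I_b$.

Let $u_{b,\ell}\in\mathbb C^2$ be unit vectors, to be chosen in Appendix C.2, and let $e_1=(1,0)$. For $b<k$ and $\theta_b(\ell)>0$, put
$$p_{b,\ell}=\sum_d\hat\chi_d\,u_{b,\ell+d}^*z_{b,\ell+d},\qquad q_{b,\ell}=\sum_d\hat\psi_d\,e_1^*z_{b+1,\ell+d},$$
and set both to zero otherwise. Define the cubic form
$$H(z)=\Gamma\sum_{b<k}\sum_\ell\theta_b(\ell)\operatorname{Im}\big(p_{b,\ell}^2\,\overline{q_{b,\ell}}\big).$$
The terms with index $b$ form *gate $b$*, which joins blocks $b$ and $b+1$. Since the Fourier coefficients are summable,
$$|\nabla H(z)_{b,\ell}|=O(\Gamma Z_b(z)^2).\tag{2}$$

### B.3 Realizing the Cubic Form

Let $\mathcal B=\{z:|z|\le N\}$.

**Lemma 1.** *Let $n\ge N^2$. For each choice of $u$, there are a game $A$ with a Nash policy $\pi^\star$ as in item 1 of Theorem 1, policies $\pi_z$ for $z\in\mathcal B$, and a smooth function $\Psi$ on $\mathcal B$. Its gradient $X$ is jointly continuous in $(u,z)$, and the following hold.*

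*(a) $|\pi_z(y)/\pi^\star(y)-1|\le k^{-2}$. Moreover,*
$$\mathrm{Prox}(\pi_z,\eta A\pi_{z'})=\pi_{z+\eta BX(z')}$$
*whenever the three states lie in $\mathcal B$.*

*(b) $\Omega^{-2}|BX(z)|\le\mathrm{Gap}(\pi_z)\le|BX(z)|$.*

*(c) $\Psi(0)=0$, $X(0)=0$ and $\Vert\nabla X-I\Vert\le0.01$.*

*(d) $X(z)=\gamma(z)z+\Omega^{-1}\nabla H(z)+Y(z)$, where $\gamma$ is a real scalar and*
$$|\gamma(z)-1|\le N^{O(1)}\Omega^{-2},\qquad|Y(z)_{b,\ell}|\le N^{O(1)}\Omega^{-2}Z_b(z)^2 .$$

*Proof.* Put $\sigma(x)=(\varphi')^{-1}(\varphi'(x_0)+x)$ near $x=0$. Then $\sigma'(0)>0$ and $\sigma''(0)\neq0$. Let $\varsigma$ be the sign of $\sigma''(0)$.

*Features.* Writing $p=p_1+ip_2$ and $q=q_1+iq_2$, we have
$$\operatorname{Im}(p^2\bar q)=2p_1p_2q_1+(p_2-p_1)(p_2+p_1)q_2 .$$
Thus $\varsigma H$ is a sum of at most $2kN$ products $f_1f_2f_3$ of real linear forms of norm $O(\Gamma)$. In each product, $f_1$ and $f_2$ depend on one block and $f_3$ on the next.

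For each product, take the four forms
$$s_1f_1+s_2f_2+s_1s_2f_3,\qquad s_1,s_2\in\{\pm1\}.$$
Their sum is $0$, the sum of their squares is $4(f_1^2+f_2^2+f_3^2)$, and the sum of their cubes is $24f_1f_2f_3$.

The sum of all the squares is a block-diagonal quadratic form, whose blocks $G_b$ have norm $O(\Gamma^2N)\le N^2$. For each $b$, add the rows of $((N^2I-G_b)/2)^{1/2}$ and their negatives. We obtain $n_0\le16(k+1)N$ forms $\lambda_\nu$, continuous in $u$, with
$$\sum_\nu\lambda_\nu=0,\qquad\sum_\nu\lambda_\nu(z)^2=N^2|z|^2,\qquad\sum_\nu\lambda_\nu(z)^3=24\varsigma H(z).\tag{3}$$
Each has norm at most $N$ and involves at most two consecutive blocks.

*The game.* Assign each form to $K=\lfloor n/(2(1+x_0)n_0)\rfloor$ responses, and give these responses probability $x_0/n$ under $\pi^\star$. Assign the zero form to the other responses, and divide the remaining probability equally among them. This gives item 1 of Theorem 1.

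Let $\Phi$ be the matrix whose row $y$ is the form assigned to $y$. Define
$$A=\frac{n}{KN^2\sigma'(0)}\,\Phi B\Phi^\top,\qquad a=\frac{N^2\sigma'(0)}{4|\sigma''(0)|\,\Omega}.$$
The matrix $A$ is skew-symmetric, with entries of size at most $N^{O(1)}\Omega^{-2}\le\frac14$. By (3), $\Phi^\top\pi^\star=0$, so $\pi^\star$ is a Nash policy.

Define $\pi_z$ by
$$\varphi'(n\pi_z(y))=\varphi'(n\pi^\star(y))+a(\Phi z)_y-\Lambda(z),$$
where $\Lambda(z)$ makes the total mass equal to $1$. On $\mathcal B$ we have $|(\Phi z)_y|\le N^2$. With $\Lambda=0$, the mass would be $1+O(a^2N^4)$, because the linear term cancels by (3). The derivative of the mass in $\Lambda$ is negative and bounded away from zero. Hence $\Lambda$ exists, is smooth in $z$ and continuous in $u$, and is $O(a^2N^4)$. This proves the first claim of (a).

Identifying forms with vectors, set
$$X(z)=\frac{n\,\Phi^\top\pi_z}{aKN^2\sigma'(0)}=\frac1{aN^2\sigma'(0)}\sum_\nu\sigma\big(a\lambda_\nu(z)-\Lambda(z)\big)\,\lambda_\nu .\tag{4}$$
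Then $A\pi_z=a\Phi BX(z)$. The first-order condition for $\mathrm{Prox}$ gives the rest of (a).

We also get $\mathrm{Gap}(\pi_z)=a\max_\nu\lambda_\nu(BX(z))$. By (3),
$$Nn_0^{-3/2}|v|\le\max_\nu\lambda_\nu(v)\le N|v|$$
for every $v$, which proves (b).

*The expansion.* The vector $a\Phi^\top\pi_z$ is the gradient in $z$ of
$$\max_\pi\ \langle\nabla R(\pi^\star)+a\Phi z,\pi\rangle-R(\pi).$$
So $X$ is a gradient, and we normalize its potential by $\Psi(0)=0$. Equation (3) gives $X(0)=0$.

Differentiating the mass constraint shows that $\nabla\Lambda/a$ is a weighted average of the rows of $\Phi$, so its norm is at most $N$. Now differentiate (4). Every value of $\sigma'$ that occurs is $\sigma'(0)+O(aN^2)$. The first two identities in (3) give $\Vert\nabla X-I\Vert\le N^{O(1)}/\Omega$, proving (c).

Finally, with $\lambda=\lambda_\nu(z)$,
$$\sigma(a\lambda-\Lambda)=\sigma(-\Lambda)+\sigma'(-\Lambda)a\lambda+\tfrac12\sigma''(0)a^2\lambda^2+O(a^3N^2\lambda^2).$$
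Insert this in (4) and use (3). The first term contributes $0$. The second contributes $\gamma z$, with $\gamma=\sigma'(-\Lambda)/\sigma'(0)$. The third contributes $\Omega^{-1}\nabla H$, by the choice of $a$. A form that involves block $b$ satisfies $\lambda_\nu(z)^2\le3N^3Z_b(z)^2$, which bounds the remainder as in (d). ∎

By (2) and Lemma 1(d), on $\mathcal B$ we have
$$|X(z)_{b,\ell}-\gamma(z)z_{b,\ell}|=O(\Gamma Z_b(z)^2/\Omega),\qquad|X(z)_{b,\ell}|\le2Z_b(z).\tag{5}$$

### B.4 The Algorithms in State Coordinates

Let $z^0_{0,\ell}=e_1$ for every $\ell$, let the other blocks be zero, and take $\pi^0=\pi_{z^0}$. By Lemma 1(a), all three algorithms take the form
$$z^{t+1/2}=z^t+o^t,\quad o^t=\eta_tBX(\tilde z^t),\qquad z^{t+1}=z^t+v^t,\quad v^t=\eta_tBX(z^{t+1/2}).$$
Here $\tilde z^t$ is $z^{t+1/2}$ for COMAL, $z^t$ for Mirror-Prox, and $z^{t-1/2}$ for the optimistic method.

**Lemma 2.** *(a) For every $u$, all these states are well defined, have norm at most $3\sqrt N$, and depend continuously on $u$.*

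*(b) For $b\ge1$,*
$$|z^t_{b,\ell}|=O\Big(2^b\Gamma\sum_{t'<t}h\eta_{t'}\max\{Z_b(z^{t'+1/2}),Z_b(\tilde z^{t'})\}^2\Big).$$

*Proof.* Put $o^{-1}=0$. In all three cases,
$$\eta_t|z^{t+1/2}-\tilde z^t|\le2|o^t|+|o^{t-1}|,\tag{6}$$
and the same holds for each component $(b,\ell)$. Only the optimistic method with $t\ge1$ needs an argument. There the difference is $v^{t-1}+o^t-o^{t-1}$, and $\eta_tv^{t-1}=\eta_{t-1}o^t$.

(a) Suppose $|z^{t'}|\le2\sqrt N$ for all $t'\le t$. On $\mathcal B$, the map $BX$ has size at most $1$ and Lipschitz constant at most $2\Omega^{-2}$. The next step is therefore well defined and continuous in $u$; for COMAL, use the contraction principle. By (6),
$$|v^t-o^t|\le0.1(|o^t|+|o^{t-1}|).$$
Expand $\Psi$ around $z^{t+1/2}$. Skew-symmetry gives $\langle X(z^{t+1/2}),v^t\rangle=0$, so
$$\Psi(z^{t+1})-\Psi(z^t)\le0.51|v^t-o^t|^2-0.49|o^t|^2 .$$
Summing yields $\Psi(z^{t+1})\le\Psi(z^0)$. Since $|z^0|=\sqrt N$, Lemma 1(c) gives $|z^{t+1}|\le2\sqrt N$.

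(b) Fix $(b,\ell)$ and drop it from the notation. Let $f_t$ be $h\eta_t\xi$ times the larger value of $|X(z)-\gamma(z)z|$, in this component, at $z^{t+1/2}$ and $\tilde z^t$. Since $|\gamma-1|\le0.01$, inequality (6) gives
$$|v^t-o^t|\le0.1(|o^t|+|o^{t-1}|)+3f_t .$$
Multiplication by $i$ is skew-symmetric, so $\langle v^t,z^{t+1/2}\rangle\le f_t(|z^t|+|o^t|)$. Now sum the identity
$$|z^{t+1}|^2-|z^t|^2=2\langle v^t,z^{t+1/2}\rangle+|v^t-o^t|^2-|o^t|^2 .$$
The terms $-|o^t|^2$ absorb all other occurrences of $o$.

With $m=\max_{t'\le t}|z^{t'}|$ and $f=\sum_{t'<t}f_{t'}$, and since this component starts at zero, we obtain $m^2\le2fm+29f^2$. Thus $m\le7f$, and (5) completes the proof. ∎

Introduce the rescaled time and the rotating coordinates
$$s_t=-1+hS_t,\qquad w^t_{b,\ell}=e^{-i\xi_{b,\ell}s_t}z^t_{b,\ell}.$$
Then $s_0=-1$ and $s_T=-2^{-k}$.

At time $s$, put $c_{b,d}=\hat\chi_de^{i2^bds}$ and $c'_{b,d}=\hat\psi_de^{i2^{b+1}ds}$. For $b<k$ and $\theta_b(\ell)>0$, let
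$$P_{b,\ell}=\sum_dc_{b,d}\,u^*_{b,\ell+d}w_{b,\ell+d},\qquad Q_{b,\ell}=\sum_dc'_{b,d}\,e_1^*w_{b+1,\ell+d}.$$
Define the forces of gate $b$ by
$$F^-_{b,\ell}=-2\sum_d\overline{c_{b,d}}\,\theta_b(\ell-d)\,\overline{P_{b,\ell-d}}\,Q_{b,\ell-d},$$
$$F^+_{b,\ell}=\sum_d\overline{c'_{b,d}}\,\theta_b(\ell-d)\,P_{b,\ell-d}^2 .$$
Terms outside the support of $\theta_b$ are omitted, and $F^+_{-1}=F^-_k=0$.

**Lemma 3.** *With the forces evaluated at $(s_t,w^t)$,*
$$w^{t+1}_{b,\ell}-w^t_{b,\ell}=h\eta_t2^b\Big[\Gamma F^+_{b-1,\ell}\,e_1+\Gamma F^-_{b,\ell}\,u_{b,\ell}+O(\varepsilon^2)\Big].$$

*Proof.* Let $\omega=h\eta_t\xi_{b,\ell}\le\Omega^{-2}$. We have $|o^t|\le2N\Omega^{-2}$, so Lemma 1(c,d) gives
$$z^{t+1}_{b,\ell}=(1+i\omega)z^t_{b,\ell}+i\omega\Omega^{-1}\nabla H(z^t)_{b,\ell}+O(\omega N^{O(1)}\Omega^{-2}).$$
Multiply by $e^{-i\xi_{b,\ell}s_{t+1}}$. Use $(1+i\omega)e^{-i\omega}=1+O(\omega^2)$ and $\omega/\Omega=h\eta_t2^b(1+\ell/\Omega)$. The increment of $w_{b,\ell}$ is then
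$$h\eta_t2^b\big[e^{-i\xi_{b,\ell}s_t}\,i\nabla H(z^t)_{b,\ell}+O(N^{O(1)}/\Omega)\big].$$

Since $\xi_{b+1,\ell}=2\xi_{b,\ell}$, we have $p_{b,\ell}^2\overline{q_{b,\ell}}=P_{b,\ell}^2\overline{Q_{b,\ell}}$ exactly. The function $\operatorname{Im}(P^2\bar Q)$ has $i\nabla_P=-2\bar PQ$ and $i\nabla_Q=P^2$. The chain rule gives the stated forces. ∎

## C Proof of Theorem 1

### C.1 The Ideal Cascade

For $0\le j<k$, *stage $j$* is the interval $-2^{-j}\le s<-2^{-j-1}$. Step $t<T$ belongs to the stage containing $s_t$, and step $T$ forms stage $k$. Let $t_j$ be the first step of stage $j$. For $j<k$, the sum of $h\eta_t$ over stage $j$ is at most $2^{-j}$.

Let $\kappa=1-\frac1{10k}$ and $u^\circ=(\kappa,\sqrt{1-\kappa^2})$. Define
$$r_0=1,\qquad\rho_j=\kappa r_j,\qquad r_{j+1}=\rho_j\tanh(2\Gamma\rho_j).$$
Since $\tanh\Gamma\ge1-2k^{-2}$, induction gives
$$1\ge r_j\ge1-j\Big(\frac1{10k}+\frac2{k^2}\Big)\ge0.8 .$$

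The ideal trajectory $w^\circ(s)$ starts at $w^0$, which we arrange to equal $e_1$ on every line of block $0$. To do so, from now on we take the initial state to be $z^0_{0,\ell}=e^{-i\xi_{0,\ell}}e_1$. Appendix B.4 used only that $|z^0|=\sqrt N$ and that the other blocks vanish, so it applies unchanged.

During stage $j$, put
$$\Theta(s)=2\Gamma\int_{-1}^{2^js}\chi(x)^2\psi(2x)\,dx,$$
$$\alpha^\circ_\ell=\rho_j\operatorname{sech}\big(\rho_j\theta_j(\ell)\Theta\big),\qquad\beta^\circ_\ell=\rho_j\tanh\big(\rho_j\theta_j(\ell)\Theta\big).$$
For $\ell\in I_j$, set
$$w^\circ_{j,\ell}=r_je_1+(\alpha^\circ_\ell-\rho_j)u^\circ,\qquad w^\circ_{j+1,\ell}=\beta^\circ_\ell e_1 .$$
All other components stay constant during the stage.

At the end of the stage, $w^\circ_{j+1,\ell}=r_{j+1}e_1$ on $I_{j+1}$, so the stages fit together. The trajectory is constant near each stage boundary. By (1), it follows that $w^\circ_{j,\ell}(s_{t_j})=r_je_1$ on $I_j$.

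Each $w^\circ_{b,\ell}$ has norm at most $1$ and is $O(\Gamma/M)$-Lipschitz in $\ell$. With $G(s)=\chi(2^js)^2\psi(2^{j+1}s)$, differentiation gives
$$\frac{d\alpha^\circ_\ell}{ds}=-2^{j+1}\Gamma\theta_j(\ell)G\,\alpha^\circ_\ell\beta^\circ_\ell,\qquad\frac{d\beta^\circ_\ell}{ds}=2^{j+1}\Gamma\theta_j(\ell)G\,(\alpha^\circ_\ell)^2 .\tag{7}$$

The clock rests on one estimate. If a bounded sequence $g_\ell$ is $O(\Gamma/M)$-Lipschitz, then
$$\sum_dc_{b,d}\,g_{\ell\pm d}=\chi(2^bs)g_\ell+O(L\Gamma/M+1/L)=\chi(2^bs)g_\ell+O(\varepsilon^2).\tag{8}$$
The same holds for $c'_{b,d}$ with $\psi(2^{b+1}s)$. It also holds for the conjugate coefficients, because $\chi$ and $\psi$ are real.

### C.2 Choosing the Directions

For $x\in\mathbb C^2$ with $|x-r_je_1|\le\varepsilon$, put $x^\perp=(-\bar x_2,\bar x_1)$ and
$$U_j(x)=\frac{\rho_j}{|x|}\cdot\frac{x}{|x|}+\sqrt{1-\frac{\rho_j^2}{|x|^2}}\cdot\frac{x^\perp}{|x|}.$$
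The expression under the root is at least $1/(20k)$. Thus $U_j(x)$ is a unit vector, is continuous in $x$, and satisfies
$$U_j(x)^*x=\rho_j,\qquad|U_j(x)-u^\circ|=O(\sqrt k\,|x-r_je_1|).\tag{9}$$

For each $j<k$ and $\ell\in I_j$, take a guess $x_{j,\ell}$ in the closed $\varepsilon$-ball around $r_je_1$, and set $u_{j,\ell}=U_j(x_{j,\ell})$. Set all other directions equal to $u^\circ$. Run the algorithm on the resulting game, and project each $w^{t_j}_{j,\ell}$ onto its ball.

By Lemma 2(a), this defines a continuous map from a product of balls to itself. Brouwer's theorem gives a fixed point, which we use from now on. At this fixed point,
$$|w^{t_j}_{j,\ell}-r_je_1|\le\varepsilon\quad\Longrightarrow\quad u_{j,\ell}=U_j(w^{t_j}_{j,\ell})\qquad(\ell\in I_j).\tag{10}$$
In addition, every direction is within $O(\sqrt k\,\varepsilon)$ of $u^\circ$.

### C.3 The Algorithm Follows the Cascade

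Let $E^t_b=\max_\ell|w^t_{b,\ell}-w^\circ_{b,\ell}(s_t)|$.

**Lemma 4.** *For a suitable absolute $C_0$, every step $t\le T$ in stage $j$ satisfies*
$$E^t_b\le\varepsilon\min\{1,4^{j+2-b}\}\qquad\text{for all }b.\tag{11}$$

*Proof.* All errors vanish at $t=0$. Assume (11) up to some step $\hat t<T$. We estimate the updates at steps $t\le\hat t$, and so bound the errors up to step $\hat t+1$. Put $\delta=k^2\varepsilon^2$.

*Step 1: blocks far ahead stay almost empty.* Define the weights $m^j_b=1$ for $b\le j+1$, and $m^j_b=\varepsilon4^{j+2-b}$ otherwise. Let
$$\Vert z\Vert_j=\max_{b,\ell}|z_{b,\ell}|/m_b^j .$$
This norm is non-increasing in $j$. By (11), $\Vert z^t\Vert_j\le2$ in stage $j$.

Neighboring weights differ by a factor of at most $1/\varepsilon$, so (5) gives
$$\Vert o^t\Vert_j\le2\Omega^{-2}\varepsilon^{-1}\Vert\tilde z^t\Vert_j\le0.1\Vert\tilde z^t\Vert_j .$$
For each algorithm, induction on $t$ now shows that $\Vert z^{t+1/2}\Vert_j$ and $\Vert\tilde z^t\Vert_j$ are at most $3$.

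Let $b\ge j+3$. Lemma 2(b) shows that, through the end of stage $j$,
$$E_b=O\Big(\Gamma\varepsilon^2\sum_{j'\le j}2^{b-j'}16^{j'-b}\Big)=O(\delta\,8^{j-b}).\tag{12}$$

*Step 2: closed gates exert only second-order forces.* Consider a step in stage $j$. If $b<j$ or $b=j+1$, then $\chi(2^bs)=\psi(2^{b+1}s)=0$. By (8), (9) and (11), both $P_{b,\ell}$ and $Q_{b,\ell}$ are $O(\sqrt k\,\varepsilon)$. The same bound holds for $b=j+2$, because both blocks of that gate have size at most $\varepsilon$.

The forces are quadratic in $P$ and $Q$, so these gates have $\Gamma F^\pm=O(\delta)$. For blocks $b\le j+2$, Lemma 3 therefore holds with only gate $j$ retained and with error $O(\delta)$ inside the bracket. Over the stage, this error contributes
$$O(2^{b-j}\delta)\tag{13}$$
to block $b$.

Gate $j$ does not touch block $j+2$. By (12) and (13), that block has size $O(\delta)$ through the end of stage $j$.

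*Step 3: the open gate.* For $\ell\in I_j$, let
$$\alpha_\ell=u^*_{j,\ell}w_{j,\ell},\qquad\beta_\ell=e_1^*w_{j+1,\ell}.$$
The forces $F^\pm_j$ depend on the state and on $u$ only through $\alpha$ and $\beta$, and they vanish outside $I_j$. Since $|u_{j,\ell}|=1$, Step 2 gives
$$\begin{aligned}\alpha^{t+1}_\ell-\alpha^t_\ell&=h\eta_t2^j\,[\Gamma F^-_{j,\ell}+O(\delta)],\\ \beta^{t+1}_\ell-\beta^t_\ell&=h\eta_t2^{j+1}[\Gamma F^+_{j,\ell}+O(\delta)].\end{aligned}\tag{14}$$

At the ideal values, two applications of (8) give
$$F^-_{j,\ell}=-2\theta_j(\ell)G\alpha^\circ_\ell\beta^\circ_\ell+O(\varepsilon^2),\qquad F^+_{j,\ell}=\theta_j(\ell)G(\alpha^\circ_\ell)^2+O(\varepsilon^2).$$
The second derivatives of $\alpha^\circ$ and $\beta^\circ$ in $s$ are $O(4^j\Gamma^2)$. By (1) and (7), the ideal values at the times $s_t$ therefore also satisfy (14).

On the ball of radius $2$ in the maximum norm, the maps $F_j^\pm$ are Lipschitz, with a constant depending only on $\chi$ and $\psi$. Let $e^t$ be the maximum-norm distance between $(\alpha^t,\beta^t)$ and the ideal values. For an absolute constant $C_2$,
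$$e^{t+1}\le(1+C_2\Gamma h\eta_t2^j)\,e^t+O(h\eta_t2^j\delta).$$

At step $t_j$, equations (9)–(11) give $\alpha_\ell=\rho_j$ *exactly*. Also $\beta_\ell=O(\delta)$, by Step 2 for the preceding stage, and $\beta_\ell=0$ if $j=0$. Thus $e^{t_j}=O(\delta)$, and Gronwall's inequality gives
$$e^t=O(\exp(C_2\Gamma)\,\delta)=O(k^{C_2}\delta)\tag{15}$$
through the end of the stage.

*Step 4: collecting the errors.* In block $j+1$, gate $j$ changes only the coordinates $\beta_\ell$. By (13) and (15), $E_{j+1}=O(k^{C_2}\delta)$ through the end of stage $j$. The same conclusion for the preceding stage gives $E_j^{t_j}=O(k^{C_2}\delta)$.

In block $j$, gate $j$ acts only along the directions $u_{j,\ell}$ with $\ell\in I_j$. For these lines,
$$w^t_{j,\ell}=w^{t_j}_{j,\ell}+(\alpha^t_\ell-\rho_j)u_{j,\ell}+O(\delta).$$
By (9) and (10), $|u_{j,\ell}-u^\circ|=O(\sqrt k\,E_j^{t_j})$. Hence $E_j=O(k^{C_2+1}\delta)$ through the end of stage $j$. All later stages together add only $O(\delta)$, since (13) sums geometrically.

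Together with (12), this bounds every error at step $\hat t+1$ by
$$O(k^{C_2+3}\varepsilon^2)\min\{1,4^{j+2-b}\},$$
where $j$ is the stage of $\hat t$. The constant $C_2$ does not depend on $C_0$. Taking $C_0=\lceil C_2\rceil+4$ proves (11) at step $\hat t+1$. ∎

### C.4 Completing the Proof

The parameters $N$ and $\Omega$ are bounded by absolute powers of $k$, and $k\sim\log_2S$. For a large enough absolute $C$, the hypothesis $n\ge(\log S)^C$ implies $n\ge N^2$. Item 1 is part of Lemma 1. Item 2 follows from Lemmas 1(a) and 2(a).

If $S_t\le S/2$, then $t$ lies in stage $0$, and Lemma 4 gives $Z_b(z^t)=O(4^{-b})$. By Lemma 1(b) and (5),
$$\mathrm{Gap}(\pi^t)\le\sum_{b,\ell}2h\xi_{b,\ell}Z_b(z^t)=O(N\Omega/S).$$
This proves item 3.

Finally, the line $\ell=N/2$ lies in $I_k$, so Lemma 4 gives $|z^T_{k,\ell}|\ge r_k-\varepsilon\ge0.7$. Also $|z^{T-1/2}-z^T|\le4N\Omega^{-2}$. By Lemma 1(d) and (5), $|X(z)_{k,\ell}|\ge\frac12$ at both states. Lemma 1(b) and (1) then give, for both policies,
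$$\mathrm{Gap}\ge\Omega^{-2}\cdot\tfrac12\,2^kh\,\Omega\ge\tfrac1{32}\Omega^{-4}\ge(\log S)^{-C}.$$
This proves item 4. ∎

## D Limitations

**Worst-Case Instances.** The game and the initial policy depend on the horizon, the algorithm and the step-size schedule. The construction is finely tuned, and we do not claim that relapse is typical. We do not treat sampled preferences, function approximation, step sizes chosen from the observed trajectory, or methods that keep a penalty toward the initial policy.

**Size of the Effect.** The final exploitability is inverse polylogarithmic in the horizon, and we have not optimized the exponent $C$. It remains open whether a constant exploitability can reappear arbitrarily late while all density ratios stay bounded. We also prove no matching upper bound on how late a relapse can occur.
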